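# Tight Time Bounds for Equilibria in First-Price Auctions with Trilateral Tie-Breaking, under ETH and PCP for PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the time needed to find an approximate Bayesian Nash equilibrium of a first-price auction depends on the error $\epsilon$, in Chen and Peng's model of independent common priors and trilateral tie-breaking. Assume the exponential time hypothesis (ETH) for PPAD and the quasilinear PCP theorem for PPAD. We show that an ex-ante $\epsilon$-equilibrium then requires time $2^{\tilde\Omega(\epsilon^{-2/3})}$, and an ex-interim one requires time $2^{\tilde\Omega(\epsilon^{-2})}$. This holds with three bids, even when all bidders but one have the same value distribution.

Both exponents are optimal. For $n$ bidders with piecewise-constant densities, any number of bids and any trilateral rule, we give deterministic algorithms that run in time $2^{\tilde O(\epsilon^{-2/3})}$ and $2^{\epsilon^{-2}\operatorname{polylog}(n/\epsilon)}$ respectively, up to a polynomial in the input length. The algorithms need no complexity assumption.

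## 1 Introduction

In a first-price auction, a bidder must shade her bid below her value to earn anything, and the right amount depends on how the others shade theirs. Predicting the outcome therefore means computing a Bayesian Nash equilibrium (BNE). We consider $n$ bidders whose values are drawn independently from public continuous distributions on $[0,1]$, and who bid from a finite set. Ties then have positive probability, so the tie-breaking rule is part of the game.

Chen and Peng [CP23] proved two results in this setting. The first concerns *trilateral* rules, which split ties of two or three bidders arbitrarily and split larger ties evenly. Under such rules, finding an equilibrium is PPAD-complete for some $\epsilon=1/\operatorname{poly}(n)$. Their reduction takes $\epsilon=n^{-40}$ for ex-interim equilibria, and a smaller value for ex-ante ones. The second result is an $O(n^4 g(1/\epsilon))$-time algorithm for ex-ante equilibria under the uniform rule. The function $g$ given by their proof is at least doubly exponential.

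These results leave a wide gap. We ask how large $\epsilon$ can be in the hardness result, and how small $g$ can be for an approximation scheme that handles the same tie-breaking rules.

### 1.1 Our results

Following [CP23], an *$\epsilon$-approximate BNE* bounds each bidder's expected regret by $\epsilon$ (ex-ante), and an *$\epsilon$-BNE* bounds her regret at every value (ex-interim). We write $|I|$ for the input length.

Our main result is a lower bound. It rests on ETH for PPAD and on the quasilinear PCP theorem for PPAD, both stated in Section 2.2. The latter was conjectured in [BPR16], and a proof appears in the recent preprint [Ope26].

**Theorem 1.1 (Lower bound).** *Assume ETH for PPAD and the quasilinear PCP theorem for PPAD. There is a constant $c>0$ such that no deterministic algorithm for first-price auctions with trilateral tie-breaking finds*

*(a) an $\epsilon$-approximate BNE in time $2^{O(\epsilon^{-2/3}/\log^c(1/\epsilon))}\cdot\operatorname{poly}(|I|)$, or*

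*(b) an $\epsilon$-BNE in time $2^{O(\epsilon^{-2}/\log^c(1/\epsilon))}\cdot\operatorname{poly}(|I|)$.*

*This holds even if there are three bids, each density has two nonzero constant pieces, and all bidders but one have the same distribution. The hard instances have $\Theta(\epsilon^{-2/3})$ bidders in (a) and $\Theta(\epsilon^{-2})$ bidders in (b).*

Neither exponent can be raised.

**Theorem 1.2 (Matching algorithms).** *Given $\epsilon\in(0,1/2)$ and a first-price auction with piecewise-constant densities, any finite bid space and a trilateral rule, one can deterministically find*

*(a) an $\epsilon$-approximate BNE in time $2^{\epsilon^{-2/3}\operatorname{polylog}(1/\epsilon)}\cdot\operatorname{poly}(|I|)$, and*

*(b) an $\epsilon$-BNE in time $2^{\epsilon^{-2}\operatorname{polylog}(n/\epsilon)}\cdot\operatorname{poly}(|I|)$.*

The uniform rule is trilateral. So, for piecewise-constant densities, part (a) also reduces the dependence on $1/\epsilon$ in the scheme of [CP23] from doubly exponential to subexponential. Theorem 1.1 uses a non-uniform rule, and we claim no lower bound for the uniform one.

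Together, the two theorems locate the accuracy at which polynomial time stops being possible.

**Corollary 1.3.** *Fix $a>0$, and consider finding a $(\log n)^{-a}$-approximate BNE with piecewise-constant densities and a trilateral rule. If $a<3/2$, this takes polynomial time. If $a>3/2$, it does not, under the assumptions of Theorem 1.1.*

### 1.2 Related work

**First-price auctions.** The closest work is [CP23]. We take from it the model, the use of a pivot bidder whose three-way ties carry an arbitrary matrix, and the thinning of the bid space. Earlier, Filos-Ratsikas et al. [FGH+21] proved PPAD-completeness under subjective priors. Later hardness results cover discrete values with subjective priors [FGHK24] and correlated priors [FGHK25, CCC+26]. Approximation schemes are known for a fixed number of bidders and for symmetric bidders [FGHK24, FGHK25].

For i.i.d. bidders and uniform ties, [FGHK26] gives efficient algorithms. It also shows that, with discrete values, deciding whether an approximate pure equilibrium exists is NP-hard. We know of no earlier matching bounds on the dependence of the running time on $\epsilon$ for asymmetric auctions.

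**Equilibrium computation.** Babichenko, Papadimitriou and Rubinstein [BPR16] introduced the two statements we assume, to argue that the quasipolynomial algorithm of [LMM03] for bimatrix games is nearly optimal. Rubinstein [Rub16] reached a similar conclusion from ETH for PPAD alone. Golowich [Gol26] uses both statements to sharpen the bimatrix bound for vanishing $\epsilon$. Our intermediate problem is a Lipschitz polymatrix game in the sense of [AS13, GK22].

### 1.3 Technical overview

**Where the exponents come from.** Suppose that each of $n$ bidders has a high value with probability about $1/n$. The tie-breaking rule lets one bidder change another's winning probability by about $\pm1/n$. If the signs look random, all bidders together change it by about $n^{-1/2}$. An ex-interim equilibrium responds to such a signal when $\epsilon\ll n^{-1/2}$. An ex-ante equilibrium responds when $\epsilon\ll n^{-3/2}$, since the bidder has a choice only with probability about $1/n$.

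To obtain Theorem 1.1, we must make these signals simulate a circuit with $\Omega(n)$ gates. There are two obstacles.

**Cancelling the nonlinear terms.** In [CP23], positive bids are so rare that winning probabilities are almost linear in the strategies. This weakens the signal polynomially, so we need a constant total mass of positive bids. The nonlinear terms can then be far larger than the signal. However, up to $O(1/n)$, they amount to a positive rescaling and a shift common to all bidders. We choose the rule so that the shift opposes the total mass on the top bid. A majority of bidders with no signal of their own then drives the shift nearly to zero.

**Spreading out the wires.** A gate has two inputs, but a signal of size $n^{-1/2}$ needs many bidders. We therefore send the entire assignment through a dense sign matrix and back. The matrix is chosen so that truncating the encoded coordinates loses little, as in Lyubarskii and Vershynin's work on Kashin representations [LV10]. The round trip corrupts a small fraction of the wires, which the PCP theorem for PPAD tolerates.

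**The algorithm.** We first impose a floor on bids, after which the values that still face a choice have total mass $O(\log(1/\epsilon))$. A bidder whose share of this mass is below $\epsilon^{2/3}$ needs her winning probabilities only to accuracy $\epsilon^{1/3}$. We show that, at this accuracy, they can be generated continuously from $\tilde O(\epsilon^{-2/3})$ real parameters, which we enumerate. Only $\tilde O(\epsilon^{-2/3})$ bidders have a larger share, and we handle them by dynamic programming over the bids.

## 2 Preliminary

**Notation.** Let $[n]=\{1,\dots,n\}$ and $[0:m]=\{0,\dots,m\}$. The expression $x=y\pm e$ means $|x-y|\le e$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The map $\mathsf T_{[a,b]}$ truncates a number, or each coordinate of a vector, to $[a,b]$.

### 2.1 Model

An auction consists of bids $0=b_0<b_1<\dots\le1$, independent values $v_i\in[0,1]$ with distribution functions $F_i$, and a tie-breaking rule. The densities are piecewise constant, and all data are rational and given explicitly. The rule maps the set $W$ of highest bidders to a distribution over $W$. The winner is drawn from this distribution and pays her bid. The rule is *trilateral* if the distribution is uniform whenever $|W|\ge4$.

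A strategy $s_i$ is a nondecreasing map from values to bids with $s_i(v)\le v$, described by its thresholds. Given the other strategies, let $H_i(b)$ be the probability that bidder $i$ wins when she bids $b$. Her *regret* at value $v$ is
$$\operatorname{reg}_i(v)=\max_b\,(v-b)H_i(b)-(v-s_i(v))H_i(s_i(v)).$$

**Definition 2.1.** A strategy profile is an *$\epsilon$-approximate BNE* if $\mathbb E[\operatorname{reg}_i(v_i)]\le\epsilon$ for every $i$. It is an *$\epsilon$-BNE* if $\operatorname{reg}_i(v)\le\epsilon$ for every $i$ and every $v\in[0,1]$.

Under every rule, raising a bid never lowers the allocation, because a bid that wins or ties becomes an outright winner when raised. In particular, $H_i$ is nondecreasing. Breaking ties by independent uniform ranks shows that, under the uniform rule,
$$H_i(b)=\int_0^1\prod_{k\ne i}\Big(\Pr[s_k(v_k)\le b]-t\Pr[s_k(v_k)=b]\Big)\,dt.\tag{1}$$
A trilateral rule adds one correction term for each tie of two or three bidders that includes $i$. Hence $H_i(b)$ can be computed exactly in polynomial time against any independent bid distributions.

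### 2.2 Complexity assumptions

A *generalized circuit* has nodes, which take values in $[0,1]$, and gates. Each gate has one output node and up to two input nodes, whose values we call $a$ and $b$. No node is the output of two gates. Cycles and arbitrary fan-out are allowed.

Fix a tolerance $\nu$. Call a value *true* if it is at least $1-\nu$, and *false* if it is at most $\nu$. Gates are satisfied as follows.

- An arithmetic gate must output a value within $\nu$ of $\chi$, $\chi a$, $a$, $\min(a+b,1)$ or $\max(a-b,0)$, according to its type. Here $\chi\in[0,1]$ is a rational parameter.
- A comparison gate must output true if $a<b-\nu$, and false if $a>b+\nu$.
- An OR, AND or NOT gate must output the correct truth value whenever its true and false inputs determine one.

**ETH for PPAD** [BPR16, Conjecture 1]. For some constant $c_1$, End-of-Line instances of length $N$ cannot be solved in deterministic time $2^{O(N/\log^{c_1}N)}$.

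**Quasilinear PCP for PPAD** ([BPR16, Conjecture 2]; main theorem of [Ope26]). There are rational constants $\nu\in(0,1/10)$ and $\alpha\in(0,1)$ for which the following holds. A deterministic polynomial-time reduction maps an End-of-Line instance of length $N$ to a generalized circuit of length $N(\log N)^{O(1)}$. Any rational assignment of polynomial length that satisfies all but an $\alpha$ fraction of the gates at tolerance $\nu$ can be decoded into an End-of-Line solution in polynomial time.

We use the second statement as a black box, and call such an assignment a *solution* of the circuit. The two statements imply the following, which is all we need.

$(\ast)$ *For some constant $c$, no deterministic algorithm solves generalized circuits of length $M$ in time $2^{O(M/\log^cM)}$.*

## 3 Lower bound

We prove Theorem 1.1 through the following intermediate problem.

**Definition 3.1 (Dense threshold game).** An instance consists of a matrix $A\in[-1,1]^{n\times n}$ with zero diagonal and a vector $\theta\in[-n,n]^n$. The *signals* of $x\in[0,1]^n$ are $y=Ax-\theta$. We call $x$ a *$\kappa$-solution* if, for every $i$,
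$$y_i\ge\kappa\sqrt n\ \Rightarrow\ x_i\ge1-\kappa,\qquad\qquad y_i\le-\kappa\sqrt n\ \Rightarrow\ x_i\le\kappa .$$

Section 3.1 turns such a game into an auction with $4n+1$ bidders, and Section 3.2 analyzes that auction. Section 3.3 reduces generalized circuits to dense threshold games of linear size with constant $\kappa$.

### 3.1 Construction of the auction

**Constants.** For $0\le\sigma\le\mu$, define
$$h_1(\sigma)=\frac12\int_0^1e^{-\sigma-t(\mu-\sigma)}\,dt,\qquad h_2(\sigma)=\int_0^1\Big(1-\frac t2\Big)e^{-t\sigma}\,dt-\frac{\sigma e^{-\sigma}}{12},\qquad \phi=\frac{h_2}{h_1}.$$
These functions are smooth in $(\sigma,\mu)$. At $\sigma=\mu=0$, with derivatives taken in $\sigma$, we have
$$h_1=\tfrac12,\quad h_1'=-\tfrac14,\quad h_2=\tfrac34,\quad h_2'=-\tfrac5{12},\qquad\text{so}\qquad \phi=\tfrac32,\quad\phi'=-\tfrac1{12}.$$
By continuity, we can fix a rational $\mu\in(0,1/4]$ such that $\phi$ is strictly decreasing on $[0,\mu]$ and takes values in $[5/4,2]$ there. Fix a rational $r$ with
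$$\phi(2\mu/3)<r<\phi(\mu/3).\tag{2}$$
Put $\beta=\mu/100$ and $v^*=2\beta+\beta/(r-1)\in[3\beta,6\beta]$. All of these are absolute constants.

**Bidding space.** The bids are $0$, $b_1=\beta$ and $b_2=2\beta$. Note that $v^*-b_1=r(v^*-b_2)$.

**Value distributions.** There are $4n$ *standard* bidders $1,\dots,4n$ and a *pivot* bidder $0$. Each bidder is either *low* or *high*. A low value is uniform on $[0,\beta/2]$, so a low bidder must bid $0$.

- A standard bidder is high with probability $p=\mu/(4n)$. Her value is then uniform on $[v^*,v^*+\beta/n]$.
- The pivot is high with probability $1/2$. Her value is then uniform on $[1/2,1]$.

**Tie-breaking rule.** Pad $A$ and $\theta$ with zeros to dimension $4n$. We call the bidders $n+1,\dots,4n$ *regulators*.

- In a tie $\{0,i\}$, bidder $i$ wins with probability $\frac12-\frac{p\theta_i}{6}\in[\frac13,\frac23]$.
- In a tie $\{0,i,j\}$, bidders $i$ and $j$ win with probabilities $\frac{1+A_{ij}}6$ and $\frac{1+A_{ji}}6$.

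In both cases the pivot receives the remaining probability. All other ties are uniform, so the rule is trilateral.

### 3.2 Basic properties

Fix a profile in which every bidder's expected regret, conditioned on her being high, is at most $\zeta=\gamma/\sqrt n$. The constant $\gamma\le1$ is chosen below, and $n$ is sufficiently large. The constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ in this subsection are absolute.

**Lemma 3.2 (Dominated bids).** *Conditioned on being high, a standard bidder bids $0$ with probability $O(\zeta)$, and the pivot bids below $b_2$ with probability $O(\zeta)$. Moreover, every high standard bidder prefers $b_1$ to $0$.*

*Proof.* Bid $0$ wins only when all bidders tie, so it earns at most $1/(4n)$. For a high standard bidder, bid $b_1$ wins whenever everyone else is low. This has probability at least $(1-\mu)/2\ge3/8$, so $b_1$ earns at least $3\beta/4$. Bidding $0$ therefore has regret at least $\beta/2$, and its conditional probability is at most $2\zeta/\beta$.

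It follows that each standard bidder makes a positive bid with probability between $p/2$ and $p$. So exactly one of them does so with probability at least $(\mu/2)(1-\mu)\ge3\mu/8$. On this event, moving from $b_1$ to $b_2$ raises the pivot's allocation by at least $1/3$. Hence $H_0(b_2)-H_0(b_1)\ge\mu/8$, and a high pivot gains at least $\mu/16-b_2\ge\mu/25$ from the move.

Finally, $b_2$ earns a high pivot at least $(1/2-b_2)(1-\mu)\ge1/4$. So both lower bids have regret bounded below by a positive constant. ∎

For a standard bidder $i$, let $x_i$ be the probability that she bids $b_2$ given that she is high. Put $y=Ax-\theta$ and $\sigma=p\sum_{j=1}^{4n}x_j\in[0,\mu]$. Regulators have $y_i=0$.

**Lemma 3.3 (Signal plus common shift).** *There are numbers $\omega=\Theta(1/n)$ and $\Delta$, where $\Delta$ has the sign of $\phi(\sigma)-r$, such that every standard bidder $i$ and every high value $v$ satisfy*
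$$(v-b_2)H_i(b_2)-(v-b_1)H_i(b_1)=\omega\,(y_i+\Delta)\pm O(\zeta+1/n).$$

*Proof.* Modify the profile so that a high pivot always bids $b_2$, and high standard bidders bid $b_1$ in place of $0$. This leaves $x$ unchanged. By Lemma 3.2, the probability that any bid changes is $O(\zeta)$, so each $H_i(b)$ changes by $O(\zeta)$.

In the modified profile, ties at $b_1$ never include the pivot. Equation (1) gives
$$H_i(b_1)=\frac12\int_0^1\prod_{j\ne i}\big(1-px_j-tp(1-x_j)\big)\,dt,$$
where indices range over standard bidders. At $b_2$, we add the corrections for ties of two or three that include the pivot:
$$H_i(b_2)=\int_0^1\Big(1-\frac t2\Big)\prod_{j\ne i}(1-tpx_j)\,dt-\frac{p\theta_i}{12}\prod_{j\ne i}(1-px_j)+\sum_{j\ne i}\frac{A_{ij}-1}{12}\,px_j\prod_{k\ne i,j}(1-px_k).$$

For $a_1,\dots,a_{4n}\in[0,p]$, the product of the factors $1-a_j$, with at most two omitted, equals $\exp(-\sum_ja_j)\pm O(1/n)$. The coefficients multiplying the products above have bounded total absolute value. Therefore
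$$H_i(b_1)=h_1(\sigma)\pm O(1/n),\qquad H_i(b_2)=h_2(\sigma)+\frac{pe^{-\sigma}}{12}\,y_i\pm O(1/n).$$

Since $v=v^*\pm\beta/n$, the utility difference is $(v^*-b_2)\big(H_i(b_2)-rH_i(b_1)\big)\pm O(1/n)$. The lemma follows with
$$\omega=\frac{(v^*-b_2)\,p\,e^{-\sigma}}{12},\qquad \Delta=\frac{12\,e^{\sigma}h_1(\sigma)}{p}\,\big(\phi(\sigma)-r\big).\qquad∎$$

In an arbitrary profile, the shift $\Delta$ can be of order $n$. The regulators rule this out in equilibrium.

**Lemma 3.4.** *For every $\kappa\in(0,1/9]$ there is a constant $\gamma>0$ such that, for all large $n$, the vector $(x_1,\dots,x_n)$ is a $\kappa$-solution of $(A,\theta)$.*

*Proof.* Suppose that $y_i+\Delta\ge\kappa\sqrt n/2$. For small $\gamma$ and large $n$, Lemma 3.3 shows that $b_2$ beats $b_1$ by at least $\omega\kappa\sqrt n/4$ at every high value. By Lemma 3.2, it beats $0$ by at least as much. Thus
$$1-x_i\le\frac{4\zeta}{\omega\kappa\sqrt n}=O(\gamma/\kappa),$$
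which is at most $\kappa$ for small $\gamma$. In the same way, $y_i+\Delta\le-\kappa\sqrt n/2$ implies $x_i\le\kappa$.

It remains to show that $|\Delta|<\kappa\sqrt n/2$. If $\Delta\ge\kappa\sqrt n/2$, then all $3n$ regulators have $x_i\ge8/9$, so $\sigma\ge2\mu/3$. By (2) this gives $\Delta<0$, a contradiction. If $\Delta\le-\kappa\sqrt n/2$, then all regulators have $x_i\le1/9$, so $\sigma\le p(n+n/3)=\mu/3$. This gives $\Delta>0$, again a contradiction. ∎

### 3.3 Reduction from generalized circuits

We first construct the matrix that spreads out the wires. A tensor power keeps the construction deterministic.

**Lemma 3.5 (Flat encoding).** *For every integer $g\ge1$ there are positive integers $C$ and $K$ with the following property. Given a power $N$ of $64$, put $N'=C^3N$. In time $2^{O(N^{2/3})}$ one can compute $R\in\{\pm1\}^{N'\times N}$ such that, for all $z\in[0,1]^N$ and $w\in\mathbb R^{N'}$,*
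$$\Big\|w-\mathsf T_{[-K,K]}\big(Rz/\sqrt N\big)\Big\|_\infty\le\frac4g\quad\Longrightarrow\quad\Big\|\frac{\sqrt N}{N'}R^\top w-z\Big\|\le\frac{9\sqrt N}{g}.$$

*Proof.* Let $d=N^{1/3}$ and $\rho=1/(17g)$. We first find $R_0\in\{\pm1\}^{Cd\times d}$ such that $E=R_0/\sqrt{Cd}$ has two properties, for a constant integer $J$:

1. $\|E^\top E-I\|\le\rho$.
2. Every submatrix of $E$ formed by at most $Cd/J^2$ rows has norm at most $\rho$.

A random sign matrix with $k\ge d$ rows and $d$ columns has all singular values in $\sqrt k\pm O(\sqrt d+t)$, except with probability $2e^{-t^2}$ [Ver18, Theorem 4.6.1]. Let $C$ be a multiple of $J^2$. Apply this bound to the whole matrix with $t^2=2$. Apply it also to each of the at most $(eJ^2)^k$ sets of $k=Cd/J^2$ rows, with $t^2=k\ln(eJ^2)+2$. The total failure probability is at most $4e^{-2}<1$.

When no failure occurs, the norms in properties 1 and 2 are $O(C^{-1/2})$ and $O(\sqrt{\ln(eJ^2)}/J+C^{-1/2})$. Both are at most $\rho$ for large constants $J$ and $C$. So $R_0$ exists, and exhaustive search finds it in time $2^{O(d^2)}$.

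Let $R=R_0^{\otimes3}$, $P=E^{\otimes3}=R/\sqrt{N'}$ and $K=2J^3$. Then $\|P^\top P-I\|\le7\rho$ and $\|P\|\le2$. View $u=Pz$ as a three-dimensional array, and note that $\|u\|\le2\sqrt N$. Every axis-parallel line of $u$ lies in the range of $E$. By properties 1 and 2, any set of at most a $1/J^2$ fraction of the positions on such a line carries at most a $2\rho^2$ fraction of its squared norm.

We mark parts of the array as *bad*:

- a slice $u(a,\cdot,\cdot)$, if its mean square exceeds $J^2$ times that of $u$;
- a line $u(a,b,\cdot)$, if its mean square exceeds $J^2$ times that of its slice;
- an entry, if its square exceeds $J^2$ times the mean square of its line.

By Markov's inequality, at most a $1/J^2$ fraction of the slices are bad. The same holds for the lines in each slice and for the entries in each line. Summing the bound above over lines in the first, second and third direction, respectively, shows that each kind of bad part carries squared norm at most $2\rho^2\|u\|^2$. Together they carry at most $24\rho^2N$.

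An entry in no bad part has absolute value at most $J^3\|u\|/\sqrt{N'}\le K\sqrt{N/N'}$. So the truncation $\tilde u$ of $u$ at this level satisfies $\|\tilde u-u\|\le5\rho\sqrt N$, and
$$\|P^\top\tilde u-z\|\le10\rho\sqrt N+7\rho\sqrt N=\sqrt N/g .$$
The hypothesis on $w$ gives $\|\sqrt{N/N'}\,w-\tilde u\|\le4\sqrt N/g$. Applying $P^\top$ adds an error of at most $8\sqrt N/g$, which proves the lemma. ∎

**Lemma 3.6.** *There is a constant $\kappa\in(0,1/9]$, depending only on $\nu$ and $\alpha$, with the following property. A generalized circuit with $G$ gates and length $M$ can be mapped in time $2^{O(G^{2/3})}\operatorname{poly}(M)$ to a dense threshold game with $n=\Theta(G)$ and length $\operatorname{poly}(M)$. Any rational $\kappa$-solution of the game yields a solution of the circuit in polynomial time.*

*Proof.* **Affine gates.** For each node $v$, define an affine function $f_v$ of the inputs of the gate that outputs $v$:

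| Gate | $f_v$ |
|---|---|
| arithmetic | $\chi$, $\chi a$, $a$, $a+b$ or $a-b$ |
| comparison | $1/2+(b-a)/\nu$ |
| OR | $2(a+b)-1/2$ |
| AND | $2(a+b)-5/2$ |
| NOT | $3/2-2a$ |
| no gate | $0$ |

Since $\nu<1/10$, a gate is satisfied whenever its output is within $\nu$ of $\mathsf T_{[0,1]}(f_v)$. Each input has a coefficient of absolute value at most $1/\nu$.

**Slots.** Give each node one *slot* for each of its occurrences as an input or output of a gate. Add dummy slots, so that the total $N$ is the least power of $64$ with $N\ge3G$. Then $N\le192G$.

For $z\in\mathbb R^N$, let $\operatorname{av}(z)$ assign to each node the average of its slots, or $0$ if it has none. For a slot $k$ of node $v$, put $\varphi_k(z)=f_v(\operatorname{av}(z))$. For a dummy slot, put $\varphi_k=0$.

**The game.** Fix an integer $g\ge2(4+1728/\nu)/(\alpha\nu)$, and take $C,K,N',R$ from Lemma 3.5. The game has variables $x_{k,t}$ for $k\in[N]$, $t\in[g]$, and variables $x'_{a,t}$ for $a\in[N']$, $t\in[2Kg]$. Thus $n=(g+2KgC^3)N$. The variables encode numbers in unary:
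$$z_k=\frac1g\sum_tx_{k,t},\qquad w_a=-K+\frac1g\sum_tx'_{a,t},\qquad \hat z=\frac{\sqrt N}{N'}R^\top w .$$
With $B=\lceil3/\nu\rceil$, their signals are
$$y_{k,t}=\frac{\sqrt N}{B}\Big(\varphi_k(\hat z)-\frac tg\Big),\qquad y'_{a,t}=\frac{\sqrt N}{B}\Big(\frac{(Rz)_a}{\sqrt N}+K-\frac tg\Big).$$
Each signal is affine in the variables of the other family. Its coefficients have absolute value at most $2/(\nu B)\le1$. Its constant term has absolute value at most $3KN/(\nu B)\le n$. So this is a dense threshold game.

**Decoding.** Let $\kappa$ be the minimum of the constants $1/9$, $1/(2Kg)$ and $\sqrt{N/n}/(Bg)$, and take a $\kappa$-solution.

Consider one unary block, whose signals are $(\sqrt N/B)(\xi-t/g)$ for some number $\xi$. Whenever $|\xi-t/g|\ge1/g$, the $t$-th variable is within $\kappa$ of the indicator of $t/g\le\xi$. This covers all but at most two indices $t$. The sum of the indicators, divided by $g$, is within $1/g$ of $\xi$ truncated to the range of the block. The total error is thus at most $3/g+2K\kappa\le4/g$. Hence
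$$z_k=\mathsf T_{[0,1]}(\varphi_k(\hat z))\pm\frac4g,\qquad w_a=\mathsf T_{[-K,K]}\Big(\frac{(Rz)_a}{\sqrt N}\Big)\pm\frac4g .$$
Lemma 3.5 and Cauchy–Schwarz now give $\|\hat z-z\|_1\le9N/g$.

Assign the values $\operatorname{av}(z)$, which lie in $[0,1]$, to the nodes. A gate with output $v$ has error
$$\big|\operatorname{av}(z)_v-\mathsf T_{[0,1]}(f_v(\operatorname{av}(z)))\big|\le\frac4g+\frac1\nu\sum_{\text{inputs }v'}\big|\operatorname{av}(\hat z-z)_{v'}\big| .$$
A node has at least as many slots as it has uses as an input. So these errors sum to at most
$$\frac{4G}g+\frac{\|\hat z-z\|_1}{\nu}\le\Big(4+\frac{1728}\nu\Big)\frac Gg\le\frac{\alpha\nu G}2 .$$
At most $\alpha G$ gates therefore have error above $\nu/2$. Rounding the assignment to multiples of $1/\lceil8/\nu^2\rceil$ adds at most $\nu/2$ to each error, and gives a solution with $O(1)$ bits per node. ∎

*Proof of Theorem 1.1.* Take a circuit with $G$ gates and length $M\ge G$. We may assume that $G$ is large, since otherwise exhaustive search on a constant grid solves it. Apply Lemma 3.6, build the auction of Section 3.1, and take $\gamma$ from Lemma 3.4.

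For (a), choose a rational $\epsilon=\Theta(n^{-3/2})$ with $\epsilon\le p\gamma/\sqrt n$. Every bidder is high with probability at least $p$, so an $\epsilon$-approximate BNE has conditional regrets at most $\gamma/\sqrt n$. For (b), choose a rational $\epsilon=\Theta(n^{-1/2})$ with $\epsilon\le\gamma/\sqrt n$. An $\epsilon$-BNE then satisfies the same bound.

In either case, Lemmas 3.4 and 3.6 turn the equilibrium into a solution of the circuit. Let $c$ be the constant in $(\ast)$. An algorithm with the running time in (a) or (b) would solve the circuit in time
$$2^{O(G^{2/3}+G/\log^cG)}\operatorname{poly}(M)\le 2^{O(M/\log^cM)},$$
contradicting $(\ast)$. ∎

## 4 Approximation scheme

We now prove Theorem 1.2. Here $n$ again denotes the number of bidders. We assume that $\epsilon\le1/8$ is a power of $1/8$ and find an equilibrium with error $13\epsilon$, which suffices after rescaling.

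The proof has four steps. We restrict the strategies, compress bid distributions into a short vector, show that some such vector describes an equilibrium, and search for it.

**Step 1: Thinning the bids and imposing a floor.** As in [CP23], keep only the bid $0$ and the largest bid in each interval $((t-1)\epsilon,t\epsilon]$.

Let $L=\lceil\ln(1/\epsilon)\rceil+1$. Let $c_0$ be the largest kept bid with $\sum_i\Pr[v_i\ge c_0]\ge L$, or $0$ if there is none. Let $c_1<\dots<c_m$ be the kept bids above $c_0$, so that $m\le1/\epsilon$.

Call a strategy *floored* if it bids $0$ on $[0,c_0]$ and bids in $\{c_0,\dots,c_m\}$ on $(c_0,1]$. Its *restricted regret* is zero for $v\le c_0$. For $v>c_0$, it is the regret with respect to deviations in $\{c_0,\dots,c_m\}$.

**Lemma 4.1.** *In a profile of floored strategies, the regret at any value exceeds the restricted regret by at most $2\epsilon$.*

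*Proof.* A bidder's actual utility is nonnegative. A kept bid below $c_0$ wins only if all other values are at most $c_0$. This has probability at most $e^{-(L-1)}\le\epsilon$, so such a bid earns at most $\epsilon$.

Now let $b$ be a discarded bid, and let $b'\le b+\epsilon$ be the next kept bid. If $b'\le v$, then $b$ earns at most $\epsilon$ more than $b'$, because $H_i(b')\ge H_i(b)$. If $b'>v$, then $b$ earns at most $\epsilon$. ∎

If $m=0$, we are done. Otherwise, put $p_i=\Pr[v_i\ge c_1]$. By the choice of $c_0$,
$$\sum_ip_i<L .$$
Restricted regret vanishes for $v<c_1$. We choose an accuracy $\delta$ and classify the bidders as follows.

- For part (a), let $\delta=\epsilon^{1/3}$. Bidder $i$ is *frozen* if $p_i\le\epsilon$, *heavy* if $p_i\ge\epsilon^{2/3}$, and *light* otherwise.
- For part (b), let $\delta=\epsilon$. All bidders are light.

A frozen bidder bids $c_0$ on $(c_0,1]$, so her expected restricted regret is at most $p_i\le\epsilon$. The other bidders are *active*. Let $\bar n$ be their number, which we may assume is positive. In part (a) we have $\bar n\le L/\epsilon$, and at most $L\epsilon^{-2/3}$ bidders are heavy.

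**Step 2: Compressing the bid distributions.** Let $Q$ be the polytope of nonnegative vectors $q=(q_{kr})$, indexed by active $k$ and $r\in[m]$, with $\sum_rq_{kr}\le p_k$. Under $q$, bidder $k$ bids $c_r$ with probability $q_{kr}$, and the rest of her mass $p_k$ bids $c_0$. Values below $c_1$ bid as every floored strategy requires.

For active $i$ and $j\in[0:m]$, let $H_{ij}(q)$ be the probability that $i$ wins with bid $c_j$. We write $H_i(q)$ and $H(q)$ for the corresponding vectors.

**Lemma 4.2 (Linear tests).** *The map $H$ satisfies $\|H(q)-H(q')\|_\infty\le\|q-q'\|_1$ on $Q$. There is also a set $\mathcal A$ of $(\bar n/\epsilon)^{O(L)}$ vectors, each computable in polynomial time, such that*
$$\|H(q)-H(q')\|_\infty\le\max_{a\in\mathcal A}|\langle a,q-q'\rangle|+\epsilon\qquad\text{for all }q,q'\in Q.$$
*Every $a\in\mathcal A$ has entries in $[-1,1]$. It also has a level $j\in[0:m]$ such that, for each $k$, the entry $a_{kr}$ is zero for $r<j$ and constant for $r>j$.*

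*Proof.* Give each active bidder $k$ an independent label $\lambda_k$. The label is $\bot$ if her value is below $c_1$, and is the index of her bid otherwise. Let $g_{ij}(\lambda)$ be the probability that $i$ wins with $c_j$, given the labels of the others. (If $p_k=1$, interpret $\bot$ as bidding $0$.) This function does not depend on $q$, and it can be computed in polynomial time by Section 2.1. We have $H_{ij}(q)=\mathbb E_{\lambda\sim q}[g_{ij}(\lambda)]$.

Let $\lambda^{k\to r}$ be $\lambda$ with its $k$-th label replaced by $r$, and define
$$a^{ij\lambda}_{kr}=g_{ij}(\lambda^{k\to r})-g_{ij}(\lambda^{k\to0}).$$
Whether $i$ wins depends on the bid of $k$ only through whether it is below, equal to or above $c_j$. So $a^{ij\lambda}$ has the stated form. By multilinearity, $\nabla H_{ij}(q)=\mathbb E_{\lambda\sim q}[a^{ij\lambda}]$, which gives the first claim.

Let $\mathcal A$ contain the vectors $a^{ij\lambda}$ for which at most $8L$ labels differ from $\bot$. Under every $q\in Q$, the remaining $\lambda$ have total probability at most $L^{8L}/(8L)!\le e^{-8L}$. Integrate the gradient along the segment from $q'$ to $q$. Since $\|q-q'\|_1\le2L$, the remaining $\lambda$ contribute at most $2Le^{-8L}\le\epsilon$. ∎

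We use the derandomized Johnson–Lindenstrauss lemma [EIO02, Siv02] in the following form. Given a finite set $X$ of rational vectors, one can compute in deterministic polynomial time a rational matrix $\Psi$ with $O(\log(2|X|))$ rows such that $\frac12\|w\|\le\|\Psi w\|\le2\|w\|$ for all $w\in X$. We combine it with Maurey's sampling argument and with the minimax argument used for terminal embeddings [MMMR18, NN19].

**Lemma 4.3 (Sketch).** *There are integers $\Lambda=O(\log(1/\epsilon))$ and $d=\delta^{-2}\operatorname{polylog}(\bar n/\epsilon)$ with the following property. In time $2^{O(d)}\operatorname{poly}(|I|)$ one can compute vectors $\psi_a\in\mathbb R^d$, for $a\in\mathcal A$, with $\|\psi_a\|\le2\Lambda$. For every $q\in Q$ there is $z\in\mathbb R^d$ with $\|z\|\le2\Lambda$ and*
$$\operatorname{err}(q,z):=\max_{a\in\mathcal A}\big|\langle a,q\rangle-\langle\psi_a,z\rangle\big|\le\delta .$$

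*Proof.* We first write $\langle a,q\rangle$ as an inner product of two short vectors. Let $h=\lceil\log_2m\rceil$, and set $q_{kr}=0$ for $m<r\le2^h$. Choose a rational $\rho_k>0$ with $p_k+1/\bar n\le\rho_k^2\le4(p_k+1/\bar n)$. For each dyadic interval $D\subseteq[2^h]$, put
$$\hat q_{kD}=\frac1{\rho_k}\sum_{r\in D}q_{kr}.$$
There are $h+1$ dyadic scales, so $\|\hat q\|^2\le(h+1)\sum_kp_k^2/\rho_k^2\le(h+1)L$.

If $a$ has level $j$, then the indices $r\ge j$ in $[2^h]$ split into at most $h+1$ dyadic intervals on which each row of $a$ is constant. Let $\hat a_{kD}$ be $\rho_k$ times that constant for these intervals, and zero for all others. Then $\langle\hat a,\hat q\rangle=\langle a,q\rangle$ and $\|\hat a\|^2\le4(h+1)(L+1)$. Both norms are at most $\Lambda=\lceil2\sqrt{(h+1)(L+1)}\rceil$.

Let $S=\lceil49\Lambda^4/\delta^2\rceil$. Let $X$ be the set of averages of $S$ vectors from $\{\pm\hat a:a\in\mathcal A\}$, with repetition allowed. Compute $\Psi$ for $X$, and put $\psi_a=\Psi\hat a$. We may take $d=\Theta(S\log(2|\mathcal A|))$. Each $\hat a$ lies in $X$, so $\|\psi_a\|\le2\Lambda$.

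Let $W$ be the convex hull of the vectors $\pm\hat a$, and let $w\in W$. Average $S$ independent samples from a convex combination representing $w$. This gives a random $\tilde w\in X$ with
$$\mathbb E\big[\|w-\tilde w\|^2+\|\Psi(w-\tilde w)\|^2\big]\le5\Lambda^2/S.$$
Fix an outcome that satisfies this bound. Since $\|\tilde w\|\le2\|\Psi\tilde w\|$, the triangle inequality gives
$$\|w\|\le2\|\Psi w\|+7\Lambda/\sqrt S .$$
The set $W$ is convex, compact and symmetric, so the minimax theorem yields
$$\min_{\|z\|\le2\Lambda}\operatorname{err}(q,z)=\max_{w\in W}\big(\langle w,\hat q\rangle-2\Lambda\|\Psi w\|\big)\le\Lambda\max_{w\in W}\big(\|w\|-2\|\Psi w\|\big)\le\frac{7\Lambda^2}{\sqrt S}\le\delta.\qquad∎$$

We decode a vector $z\in\mathbb R^d$ by
$$\pi(z)=\arg\min_{q\in Q}\Big(\operatorname{err}(q,z)+\frac\delta L\|q\|^2\Big).$$
The minimizer is unique. For rational $z$, it solves a convex quadratic program, so it can be computed exactly in time polynomial in the size of that program [KTK79].

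**Lemma 4.4 (Decoding).** *For all $z,z'$ we have $\|\pi(z)-\pi(z')\|^2\le(4\Lambda L/\delta)\|z-z'\|$. If $q\in Q$ and $\operatorname{err}(q,z)\le\delta$, then $\|H(\pi(z))-H(q)\|_\infty\le4\delta$.*

*Proof.* The objectives for $z$ and $z'$ differ by at most $2\Lambda\|z-z'\|$ everywhere. So $\pi(z')$ is within $4\Lambda\|z-z'\|$ of optimal for $z$. Strong convexity gives the first claim.

For the second, note that $\|q\|^2\le\sum_kp_k^2\le L$. Comparing $\pi(z)$ with $q$ in the objective gives $\operatorname{err}(\pi(z),z)\le2\delta$. Hence $|\langle a,\pi(z)-q\rangle|\le3\delta$ for all $a\in\mathcal A$. Now apply Lemma 4.2 and $\epsilon\le\delta$. ∎

**Step 3: Existence of a compressed equilibrium.** Let $\eta=\epsilon/((4m+2)(m+3))$. Take a nondecreasing vector $h=(h_0,\dots,h_m)\in[0,1]^{m+1}$ of conjectured winning probabilities. The *smoothed response* of bidder $i$ to $h$ bids $0$ on $[0,c_0]$. At $v>c_0$ it bids $c_j$, where $j$ is the largest maximizer of
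$$(v-c_j)h_j+\eta\,j\,F_i(v)\qquad\text{subject to }c_j\le v .$$

**Lemma 4.5.** *The smoothed response is a floored strategy, computable in polynomial time. Its restricted regret with respect to $h$ is at most $\eta m$ at every value. Replacing $h$ by another such vector $h'$ changes each probability $\Pr[s_i(v_i)\ge c_j]$ by at most $2\|h-h'\|_\infty/\eta$.*

*Proof.* For $j>j'$, consider the advantage of $j$ over $j'$ in the objective. When $v$ increases to $v'$, this advantage grows by at least $\eta(F_i(v')-F_i(v))\ge0$. Feasible bids stay feasible as $v$ grows, so the response is monotone. Its thresholds can be computed because $F_i$ is piecewise linear. The perturbation lies in $[0,\eta m]$, which gives the regret bound.

Replacing $h$ by $h'$ changes each advantage by at most $2\|h-h'\|_\infty$. Suppose that $v$ bids $c_j$ under $h$. Then every $v'\ge v$ with $F_i(v')-F_i(v)\ge2\|h-h'\|_\infty/\eta$ bids at least $c_j$ under $h'$. Exchanging $h$ and $h'$ completes the proof. ∎

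**Lemma 4.6.** *There is a vector $z^*$ with $\|z^*\|\le2\Lambda$, and a floored profile with bid distribution $q^*$, such that:*

- *each heavy bidder plays the smoothed response to $H_i(q^*)$;*
- *each light bidder plays the smoothed response to $H_i(\pi(z^*))$;*
- *$\|H(\pi(z^*))-H(q^*)\|_\infty\le4\delta$.*

*Proof.* Let $Z$ be the ball of radius $2\Lambda$ in $\mathbb R^d$. Given $(q,z)\in Q\times Z$, let $q'\in Q$ be the bid distribution when heavy bidders respond to $H_i(q)$ and light bidders respond to $H_i(\pi(z))$. By Lemmas 4.2, 4.4 and 4.5, $q'$ is continuous in $(q,z)$.

Map $(q,z)$ to the set $\{q'\}\times\{z'\in Z:\operatorname{err}(q,z')\le\delta\}$. This correspondence has a closed graph and convex values, which are nonempty by Lemma 4.3. Kakutani's theorem gives a fixed point $(q^*,z^*)$. The last item follows from Lemma 4.4. ∎

**Step 4: Searching.** We enumerate $z$ over a grid in $[-2\Lambda,2\Lambda]^d$ of mesh $(\epsilon/\bar n)^{C_0}$, for a large constant integer $C_0$. Given $z$, each light bidder plays the smoothed response to $H_i(\pi(z))$.

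It remains to find strategies for the heavy bidders. We pass through the bids while recording the utility at each threshold. A similar bid-by-bid computation is used for symmetric auctions in [FGHK26].

For each heavy bidder $i$, fix a set $V_i\subseteq[c_0,1]$ of $O(\bar nm/\eta)$ rationals that contains $c_0$ and $1$. We require consecutive points to differ by at most $\eta$ in value, and by at most $\eta/(2\bar nm)$ in $F_i$.

A *certificate* for $z$ gives each heavy bidder thresholds
$$c_0=\tau_{i0}\le\tau_{i1}\le\dots\le\tau_{i,m+1}=1$$
in $V_i$, with $\tau_{ij}\ge c_j$ for $j\le m$. It also gives her numbers $U_{i0},\dots,U_{i,m+1}\in\eta\mathbb Z\cap[0,1]$. She bids $c_j$ on $(\tau_{ij},\tau_{i,j+1}]$. Let $H_{ij}$ denote the true winning probabilities in the resulting profile, and let $\xi=(m+3)\eta$. For each $j\in[0:m]$ we require the following.

- **(C1)** Each light bidder $i$ has $|H_{ij}-H_{ij}(\pi(z))|\le5\delta$.
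- **(C2)** Each heavy bidder $i$ has $(\tau_{ir}-c_j)H_{ij}\le U_{ir}+\xi$ for $r\in\{j,j+1\}$.
- **(C3)** For each heavy bidder $i$, if $\tau_{ij}=\tau_{i,j+1}$ then $U_{ij}=U_{i,j+1}$. Otherwise, $(\tau_{ir}-c_j)H_{ij}\ge U_{ir}-\xi$ for $r\in\{j,j+1\}$.

**Lemma 4.7 (Completeness).** *Some grid point $z$ has a certificate.*

*Proof.* Let $z$ be a grid point nearest to $z^*$. The quantities $d,m,L,\Lambda,1/\delta$ and $1/\eta$ are all at most $\operatorname{poly}(\bar n/\epsilon)$. For large $C_0$, Lemmas 4.2, 4.4 and 4.5 therefore give two bounds. First, $\|H(\pi(z))-H(\pi(z^*))\|_\infty\le\eta$. Second, replacing $z^*$ by $z$ changes the light part of $q^*$ by at most $\eta$ in $\ell_1$ norm.

Round each heavy threshold $\tau^*_{ij}$ from Lemma 4.6 up to the nearest point $\tau_{ij}\in V_i$. This changes the heavy part of $q^*$ by at most $\eta$ in $\ell_1$ norm. Hence $H_{ij}=H_{ij}(q^*)\pm2\eta$, and (C1) holds because $4\delta+3\eta\le5\delta$.

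For a heavy bidder, let $U_i^*(v)=\max_j(v-c_j)H_{ij}(q^*)$. This is a $1$-Lipschitz map from $[c_0,1]$ to $[0,1]$. Let $U_{ir}$ be $U^*_i(\tau_{ir})$ rounded down to a multiple of $\eta$. Then (C2) holds with error $3\eta$, and the first case of (C3) is immediate.

If $\tau_{ij}<\tau_{i,j+1}$, then $\tau^*_{ij}<\tau^*_{i,j+1}$. By Lemma 4.5 and continuity, $c_j$ is within $\eta m$ of optimal against $q^*$ at both of these unrounded thresholds. Rounding a threshold up costs at most $\eta$, and changing the winning probability costs at most $2\eta$. This proves (C3). ∎

**Lemma 4.8 (Soundness).** *In the profile given by a certificate, restricted regret is at most $11\delta$ for light bidders and at most $\epsilon$ for heavy bidders, at every value.*

*Proof.* For a light bidder, Lemma 4.5 and (C1) give the bound $\eta m+10\delta\le11\delta$.

Fix a heavy bidder and drop the index $i$. Let $\Phi$ be the continuous function on $[c_0,1]$ with $\Phi(c_0)=U_0$ and slope $H_j$ on $(\tau_j,\tau_{j+1})$. It is convex, because $H_j$ is nondecreasing in $j$. Conditions (C2) and (C3) give
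$$U_{j+1}-U_j=(\tau_{j+1}-\tau_j)H_j\pm2\xi,$$
so $\Phi(\tau_j)=U_j\pm2j\xi$.

The utility of bidding $c_j$ is the line $\ell_j(v)=(v-c_j)H_j$, whose slope is a subgradient of $\Phi$ at $\tau_j$. By (C2), it follows that $\ell_j\le\Phi+(2m+1)\xi$ on all of $[c_0,1]$. On the interval where $c_j$ is played, $\ell_j-\Phi$ is constant, and (C3) shows that it is at least $-(2m+1)\xi$. The restricted regret is thus at most $(4m+2)\xi=\epsilon$. ∎

*Proof of Theorem 1.2.* For fixed $z$, the number $H_{ij}$ depends on the heavy strategies only through the thresholds with indices $j$ and $j+1$. Indeed, these determine each heavy bidder's probabilities of bidding below, at and above $c_j$.

A certificate is therefore a path through a graph with layers $0,\dots,m+1$. A vertex in layer $j$ lists an allowed pair $(\tau_{ij},U_{ij})$ for every heavy bidder. An edge to layer $j+1$ is present when the thresholds are ordered and (C1)–(C3) hold for $j$. Each layer has $2^{\tilde O(\epsilon^{-2/3})}$ vertices in part (a), and one vertex in part (b).

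There are $2^{O(d\log(\bar n/\epsilon))}=2^{\delta^{-2}\operatorname{polylog}(\bar n/\epsilon)}$ grid points. In part (a) we have $\delta^{-2}=\epsilon^{-2/3}$ and $\bar n\le L/\epsilon$. In part (b) we have $\delta^{-2}=\epsilon^{-2}$ and $\bar n=n$. So the search runs within the stated time, and it finds a certificate by Lemma 4.7.

Now apply Lemma 4.8. In part (a), a light bidder has restricted regret only when $v_i\ge c_1$, so its expectation is at most $11\delta p_i\le11\epsilon$. For heavy and frozen bidders the expectation is at most $\epsilon$. In part (b), restricted regret is at most $11\epsilon$ at every value. In both parts, Lemma 4.1 gives total error at most $13\epsilon$. ∎

*Proof of Corollary 1.3.* If $a<3/2$ and $\epsilon=(\log n)^{-a}$, then the exponential factor in Theorem 1.2(a) is $n^{o(1)}$.

If $a>3/2$, take the auction built in the proof of Theorem 1.1(a) from a circuit with $G$ gates and length $M$. Its accuracy is $\epsilon=\Theta(G^{-3/2})$. Add bidders who are always low, until the total number $n=2^{O(G^{3/(2a)})}$ satisfies $(\log n)^{-a}\le\epsilon$, and break the new ties uniformly. This only lowers the probability of winning with bid $0$, so Section 3.2 applies unchanged. A polynomial-time algorithm would then solve the circuit in time $2^{O(G^{2/3}+G^{3/(2a)})}\operatorname{poly}(M)$, contradicting $(\ast)$. ∎
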